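\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}

\title{\LARGE \bf Unique Equilibria of Ride-hailing Blotto Games with Common, Differentiable, Strictly Concave Profit Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ride-hailing companies that compete in one city must decide how many vehicles to run and where to send them. Maljkovic, Nilsson and Geroliminis described the second decision by a two-player Blotto game with lossy Tullock contests, and proved that its Nash equilibrium is unique. In this paper, we show that uniqueness does not depend on the Tullock form. It holds for any number of companies and regions, and for company-specific convex fleet costs, provided that every region is open to all companies and its net profit is a differentiable, strictly concave function of total supply, shared in proportion to vehicles. Conversely, every continuous profit curve that lacks either property appears in a game without a unique equilibrium. When the fleets are fixed, or have positive lower bounds and strictly convex costs, we then reduce the equilibrium to one monotone scalar equation that is valid on the boundary of the feasible set as well as in its interior. Under curvature bounds, this gives a polynomial-time algorithm. We close with a three-company example.
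\end{abstract}

\section{Introduction}
What an electric ride-hailing vehicle earns in a region depends on how many other vehicles are there. A larger supply prevents some passengers from abandoning their requests, but it divides the fares among more vehicles and may raise the price of charging. These effects are estimated from data, and they need not have the same functional form downtown and in the suburbs. It is therefore useful to know which properties of the estimated curves make the outcome of competition unique and computable.

Maljkovic, Nilsson and Geroliminis~\cite{MNG24} modeled this competition as a Blotto game in which the $t$ vehicles in a region share the net profit $\beta^m t/(t+\varepsilon)-\beta^c t$. For two companies with fixed fleets, they proved that the Nash equilibrium (NE) is unique. They found it from a scalar equation when it is interior, and by a case analysis when there are two regions. They later gave uniqueness conditions and solution methods for lossy Tullock games with many players~\cite{MNG25}. For the same curves without the linear cost, Sonin, Gaitsgori and Malinovsky~\cite{SGM} proved uniqueness for any number of players and showed that the equilibrium supports are nested. Their scalar equation applies when every player uses every region. Otherwise, they use a projected iteration or a reconstruction from proposed supports. These uniqueness results rest on Rosen's monotonicity condition~\cite{Rosen}, as do related ones for conflict networks~\cite{XZZ}.

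With general profit curves, the model is a multi-market Cournot game. Concavity of total revenue is a classical hypothesis for one market~\cite{MSS,ProRata}, and Zhang and Ghanem~\cite{ZG} use it for several markets and identical firms. Unequal capacities are studied in~\cite{Alsabah}, and Caldentey and Haugh~\cite{CH} solve the case of linear demand. Computation on market networks is considered in~\cite{NCC,HM}. If the profit \emph{per vehicle} is concave, the model is a routing game on parallel links with convex delays. Uniqueness is then due to Orda, Rom and Shimkin~\cite{ORS}, and Harks~\cite{Harks} has extended it to polymatroids. For parallel links, Bhaskar and Lolakapuri~\cite{BL} give algorithms that are exponential in the number of players or of links. The routing hypothesis, however, excludes the curves of~\cite{MNG24}, whose profit per vehicle is strictly convex.

The main contribution of this paper is a uniqueness theorem for arbitrary differentiable, strictly concave profit curves that are common to the companies (Theorem~\ref{th:unique}). It allows any number of unequal companies, which may choose their fleet sizes at convex costs. It covers games in which both Rosen's condition and the routing hypothesis fail, and its class of curves cannot be enlarged by any continuous curve (Theorem~\ref{th:sharp}). For fixed fleets, and more generally for strictly convex fleet costs with positive minimum fleets, we also obtain a single scalar equation for the NE that needs no information about its support (Theorem~\ref{th:scalar}). Under curvature bounds, the equation can be solved in time polynomial in the numbers of companies, regions and requested digits (Theorem~\ref{th:time}). These results address three directions proposed in~\cite{MNG24}: more players, boundary equilibria, and the choice of fleet size, which we take to be simultaneous with the allocation.

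Section~\ref{sec:model} defines the game, and Section~\ref{sec:NE} contains the four theorems and their proofs. An example follows in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} discusses the remaining restrictions.

\textit{Notation:} We write $z^+=\max\{z,0\}$. Companies are indexed by $i\in\mc I=\{1,\dots,N\}$ and regions by $j\in\mc J=\{1,\dots,m\}$. For $x=(x^i_j)\in\R_{\geq0}^{Nm}$, the load of region $j$ is $t_j=\sum_i x^i_j$ and the fleet of company $i$ is $X_i=\sum_j x^i_j$. For $A\subseteq\mc I$, we let $x^A_j=\sum_{i\in A}x^i_j$ and $X_A=\sum_{i\in A}X_i$. A tilde marks the same quantities for a second allocation $\tilde x$. Primes denote derivatives.

\section{Problem statement}\label{sec:model}
Company $i$ selects its allocation from
\begin{equation}
\Omega_i=\{x^i\in\R^m_{\geq0}\mid \underline X_i\leq X_i\leq\overline X_i\},
\end{equation}
where $0\leq\underline X_i\leq\overline X_i<\infty$ and $\overline X_i>0$. Its fleet is \emph{fixed} if $\underline X_i=\overline X_i$.

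\textbf{Regional profit model:} The vehicles in region $j$ together earn $R_j(t_j)$ after paying for charging. The \emph{profit curve} $R_j:\R_{\geq0}\to\R$ is continuous, with $R_j(0)=0$. For $t>0$, the profit per vehicle is $P_j(t)=R_j(t)/t$. As in~\cite{MNG24}, it does not depend on the company that owns the vehicle.

\textbf{Fleet cost:} Company $i$ pays $K_i(X_i)$, where $K_i$ is continuous and convex on $[\underline X_i,\overline X_i]$.

The resulting game is
\begin{equation}\label{eq:game}
\mc G=\Bigl\{\max_{x^i\in\Omega_i}\mathbf u_i(x^i,x^{-i}),\ \forall i\in\mc I\Bigr\},
\end{equation}
\begin{equation}
\mathbf u_i(x^i,x^{-i})=\sum_{j\in\mc J}x^i_jP_j(t_j)-K_i(X_i),
\end{equation}
where an empty region contributes zero.

\begin{definition}[Nash equilibrium]
A profile $\overline x\in\prod_i\Omega_i$ is a NE of $\mc G$ if each $\overline x^i$ maximizes $\mathbf u_i(\cdot,\overline x^{-i})$ over $\Omega_i$.
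\end{definition}

\begin{definition}[Regular curve]
A profit curve is regular if it is strictly concave on $[0,\infty)$ and differentiable on $(0,\infty)$.
\end{definition}

The game in~\cite{MNG24} has $N=2$, fixed fleets, and the regular curves
\begin{equation}\label{eq:tullock}
R_j(t)=\frac{\beta^m_jt}{t+\varepsilon_j}-\beta^c_jt,\qquad \beta^m_j,\varepsilon_j>0 .
\end{equation}
The curve stays regular if its first term is replaced by $\beta^m_j(1-e^{-t/\varepsilon_j})$, or by $\beta^m_jt^\gamma$ with $0<\gamma<1$. It also stays regular if the charging price $\beta^c_j$ is replaced by a load-dependent price $c_j(t)$ for which $tc_j(t)$ is convex and differentiable. Different regions may use different forms.

\section{Characterizing the Nash equilibria}\label{sec:NE}
All curves are regular in this section, except in Theorem~\ref{th:sharp}. Strict concavity gives $P_j(t)>R_j'(t)$, and so $P_j'(t)=(R_j'(t)-P_j(t))/t<0$ for $t>0$. A company that owns $z\in[0,t]$ of the $t>0$ vehicles in region $j$ has marginal profit
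\begin{equation}\label{eq:M}
\begin{split}
M_j(t,z)&=P_j(t)+zP_j'(t)\\
&=\Bigl(1-\frac zt\Bigr)P_j(t)+\frac ztR_j'(t).
\end{split}
\end{equation}
We set $M_j(0,0)=P_j(0)=R_j'(0)$, the right derivative, which may be $+\infty$. For $t>0$, the function $M_j(t,z)$ is strictly decreasing in $z$ and smaller than $M_j(0,0)$.

\subsection{Existence and uniqueness}
We first compare an arbitrary regular curve with the classical Tullock contest, whose marginal profit is $(t-z)/t^2$.

\begin{lemma}\label{lm:key}
Let $0<t<\tilde t$, $z\in[0,t]$ and $\tilde z\in[0,\tilde t\,]$. Then
\begin{equation}
\frac{\tilde t-\tilde z}{\tilde t^{\,2}}\leq\frac{t-z}{t^2}
\quad\Longrightarrow\quad M_j(\tilde t,\tilde z)<M_j(t,z).
\end{equation}
\end{lemma}
\begin{proof}
Let $r=R_j'(t)$ and $\alpha=R_j(t)-rt>0$. Then $P_j(t)=r+\alpha/t$, and \eqref{eq:M} gives $M_j(t,z)=r+\alpha(t-z)/t^2$. Strict concavity gives $P_j(\tilde t)<r+\alpha/\tilde t$ and $R_j'(\tilde t)<r$. Hence $M_j(\tilde t,\tilde z)<r+\alpha(\tilde t-\tilde z)/\tilde t^{\,2}$ by \eqref{eq:M}.
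\end{proof}

We call $(x,\lambda)\in\R^{Nm}_{\geq0}\times\R^N$ \emph{consistent} if, for all $i$ and $j$,
\begin{equation}\label{eq:cons}
M_j(t_j,x^i_j)\leq\lambda^i,\quad\text{with equality if }x^i_j>0 .
\end{equation}
Define $\xi_j(0,p)=0$ and, for $t>0$ and $p\in\R$,
\begin{equation}
\xi_j(t,p)=\frac{(P_j(t)-p)^+}{|P_j'(t)|}.
\end{equation}
For a load vector $\mathbf t=(t_j)_{j\in\mc J}$, let $G(\mathbf t,p)=\sum_j\xi_j(t_j,p)$. As a function of $p$, $G$ is continuous and non-increasing, and it is strictly decreasing where it is positive. Every consistent pair satisfies
\begin{equation}\label{eq:resp}
x^i_j=\xi_j(t_j,\lambda^i),\qquad X_i=G(\mathbf t,\lambda^i).
\end{equation}
The next lemma records the usual first-order conditions.

\begin{lemma}\label{lm:kkt}
If $x$ is a NE, then there is $\lambda\in\R^N$ such that $(x,\lambda)$ is consistent and each $X_i$ maximizes $\lambda^iY-K_i(Y)$ over $Y\in[\underline X_i,\overline X_i]$.
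\end{lemma}
\begin{proof}
Let $y\in\Omega_i$ have total $Y$. A small step from $x^i$ toward $y$ is not profitable, so convexity of $K_i$ yields
\begin{equation}\label{eq:vi}
\sum_jM_j(t_j,x^i_j)(y_j-x^i_j)\leq K_i(Y)-K_i(X_i),
\end{equation}
with $\infty\cdot0=0$. A marginal profit can be infinite only in an empty region, and placing $\overline X_i$ vehicles there would contradict \eqref{eq:vi}. Thus $\lambda^i=\max_jM_j(t_j,x^i_j)$ is finite. Now concentrate $y$ in a region attaining this maximum. For $Y=X_i$, \eqref{eq:vi} gives \eqref{eq:cons}. For general $Y$, it then gives $\lambda^i(Y-X_i)\leq K_i(Y)-K_i(X_i)$.
\end{proof}

As in~\cite{ORS}, we compare two profiles through their multipliers. The argument there needs $M_j(t,z)$ to decrease in $t$, which may fail here for a company that holds more than half of a region. This special role of the favorite is familiar in contests~\cite{Dixit}. By \eqref{eq:resp}, only the company with the smallest multiplier can be in this position, whichever region we consider.

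\begin{lemma}\label{lm:comp}
Let $(x,\lambda)$ and $(\tilde x,\tilde\lambda)$ be consistent, and let $A=\{i\mid\tilde\lambda^i<\lambda^i\}$.
\begin{enumerate}
\item[(a)] If $\tilde t_j>t_j$, then $\tilde x^A_j>x^A_j$. In particular, $A\neq\emptyset$.
\item[(b)] If a company outside $A$ attains $\min_i\tilde\lambda^i$, and $X_A+\tilde X_A>0$, then $\tilde X_A>X_A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $E=\{i\notin A\mid\tilde x^i_j>0\}$. If $E=\emptyset$, then $\tilde x^A_j=\tilde t_j>t_j\geq x^A_j$. Otherwise, every $i\in E$ satisfies
\[
M_j(\tilde t_j,\tilde x^i_j)=\tilde\lambda^i\geq\lambda^i\geq M_j(t_j,x^i_j),
\]
which forces $t_j>0$. Summing over $E$, we get
\begin{multline*}
(|E|-1)P_j(\tilde t_j)+M_j(\tilde t_j,\tilde x^E_j)\\
\geq(|E|-1)P_j(t_j)+M_j(t_j,x^E_j).
\end{multline*}
Since $P_j$ decreases, $M_j(\tilde t_j,\tilde x^E_j)\geq M_j(t_j,x^E_j)$. By Lemma~\ref{lm:key},
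\[
\tilde x^A_j=\tilde t_j-\tilde x^E_j>(\tilde t_j/t_j)^2(t_j-x^E_j)\geq x^A_j .
\]

(b) The claim is clear if $X_A=0$. Otherwise, it suffices to show that $\tilde x^A_j>x^A_j$ whenever $x^A_j>0$. By (a), we may assume $\tilde t_j\leq t_j$. Let $b\notin A$ attain $\min_i\tilde\lambda^i$, and take any $i\in A$ with $x^i_j>0$. By \eqref{eq:resp}, $z=\tilde x^i_j\leq\tilde x^b_j$, so $2z\leq\tilde t_j$. We claim that $M_j(t_j,z)\leq M_j(\tilde t_j,z)$. This is immediate if $\tilde t_j\in\{0,t_j\}$. In the other cases it follows from Lemma~\ref{lm:key}, because $(t-z)/t^2$ decreases for $t>2z$. Therefore
\[
M_j(t_j,z)\leq M_j(\tilde t_j,z)\leq\tilde\lambda^i<\lambda^i=M_j(t_j,x^i_j),
\]
and hence $\tilde x^i_j>x^i_j$. Summing over these $i$ proves the claim.
\end{proof}

\begin{theorem}\label{th:unique}
For any $N$ and $m$, any regular profit curves, and any continuous convex fleet costs, the game $\mc G$ in \eqref{eq:game} has exactly one Nash equilibrium.
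\end{theorem}
\begin{proof}
The profits are continuous, since $|x^i_jP_j(t_j)|\leq|R_j(t_j)|\to0$ as $t_j\to0$. If the rivals have $y$ vehicles in region $j$, the derivative of $zP_j(z+y)$ in $z$ is $M_j(z+y,z)$. It is strictly decreasing by Lemma~\ref{lm:key}, so $\mathbf u_i$ is strictly concave in $x^i$. A game with compact convex strategy sets and continuous payoffs that are concave in each player's own strategy has a NE~\cite[Th.~1]{Rosen}.

Let $x$ and $\tilde x$ be equilibria, with multipliers $\lambda$ and $\tilde\lambda$ from Lemma~\ref{lm:kkt}. Adding the two optimality inequalities for the fleet of company $i$ gives
\begin{equation}\label{eq:supply}
(\tilde\lambda^i-\lambda^i)(\tilde X_i-X_i)\geq0 .
\end{equation}
Discard all companies with $X_i=\tilde X_i=0$. This preserves consistency, and if no company remains we are done. By symmetry, assume $\min_i\tilde\lambda^i\geq\min_i\lambda^i$. Let $A$ be as in Lemma~\ref{lm:comp}.

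We first show that a company outside $A$ attains $\min_i\tilde\lambda^i$. Suppose not, and let $a$ and $b$ attain $\min_i\lambda^i$ and $\min_i\tilde\lambda^i$, respectively. Since $\tilde\lambda^a\geq\tilde\lambda^b\geq\lambda^a$, we have $a\notin A$. So $a$ does not attain $\min_i\tilde\lambda^i$, and $\tilde\lambda^a>\lambda^a$. Since $b\in A$, we also have $\lambda^b>\tilde\lambda^b\geq\lambda^a$. Using \eqref{eq:supply} and \eqref{eq:resp} alternately, we obtain
\[
\tilde X_a\geq X_a\geq X_b\geq\tilde X_b\geq\tilde X_a .
\]
All four fleets are therefore equal. But $G(\mathbf t,\lambda^a)=G(\mathbf t,\lambda^b)$ with $\lambda^a<\lambda^b$ forces their common value to be zero. Then $a$ would have been discarded, a contradiction.

If $A\neq\emptyset$, Lemma~\ref{lm:comp}(b) now gives $\tilde X_A>X_A$, contrary to \eqref{eq:supply}. Hence $\tilde\lambda\geq\lambda$ componentwise, and Lemma~\ref{lm:comp}(a) gives $\tilde t_j\leq t_j$ for all $j$.

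Finally, let $U=\{i\mid\lambda^i<\tilde\lambda^i\}$. If $\tilde t_j=t_j$, then \eqref{eq:resp} gives $\tilde x^i_j\leq x^i_j$ for every $i$, so the two profiles agree in region $j$. If $\tilde t_j<t_j$, then Lemma~\ref{lm:comp}(a), with the profiles exchanged, gives $x^U_j>\tilde x^U_j$. A region of the second kind would thus imply $X_U>\tilde X_U$, contrary to \eqref{eq:supply}. Hence $x=\tilde x$.
\end{proof}

\begin{remark}
Neither standard criterion covers Theorem~\ref{th:unique}. Take two fixed unit fleets, $R_1(t)=-t^{10}$ and $R_2(t)=3t/(3t+1)$. At $x^1=(1,0)$, $x^2=(0,1)$, consider the feasible direction $v^1=(-1,1)$, $v^2=(2,-2)$. With weights $r_1\geq r_2>0$, the quadratic form of the Jacobian of Rosen's pseudo-gradient equals $72r_1-(54+\frac{27}{16})r_2>0$. Exchanging the companies deals with $r_1<r_2$, so diagonal strict concavity fails for all weights. Moreover, $\partial_tM_2(1,1)=\frac9{32}>0$, which violates the hypothesis of~\cite{ORS}.
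\end{remark}

We next show that no further curve can be admitted.

\begin{theorem}\label{th:sharp}
Let $N\geq2$, and let $R$ be a continuous profit curve that is not regular. Then some game with $N$ fixed fleets, two regions with curve $R$, and at most one further region, of the form \eqref{eq:tullock}, has either no NE or more than one.
\end{theorem}
\begin{proof}
Write $P(t)=R(t)/t$. Suppose first that $R$ is not concave. By continuity, there are $0<a<b$ with $R(a)+R(b)>2R(\frac{a+b}2)$. Use two regions, give company~1 the fleet $a+b-2\eta$, and divide $2\eta$ equally among the others. A unique NE would be invariant under exchanging the regions, so every fleet would be split in half. Company~1 would earn $(a+b-2\eta)P(\frac{a+b}2)$ in the regions. For small $\eta>0$ this is less than $(a-\eta)P(a)+(b-\eta)P(b)$, which it can obtain by deviating.

Now let $R$ be concave. Let $r$ be a supergradient of $R$ at $t>0$, and put $\alpha=R(t)-rt\geq0$. Against a rival load $y\in[0,t]$, a company with $z>0$ vehicles earns at most $\alpha z/(z+y)+rz$. This bound is concave in $z$ and is attained when $z+y=t$. Consequently, at load $t$ and share $s=1-y/t$, the number
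\begin{equation}\label{eq:slope}
(1-s)P(t)+sr
\end{equation}
is a supergradient of the company's regional profit. A profile with fixed fleets is therefore a NE whenever \eqref{eq:cons} holds with such supergradients in place of $M_j$.

Suppose that $R$ has a kink at $t>0$. Use two regions and give every company $2t/N$ vehicles. Let $x^i=(t/N+z_i,\,t/N-z_i)$ with $\sum_iz_i=0$. As $r$ varies, \eqref{eq:slope} traces an interval for each company and region. A company's two intervals coincide and have positive length when $z_i=0$, so they intersect when $|z_i|$ is small. This gives infinitely many equilibria.

In the remaining case, $R(t)=\alpha+rt$ on some interval $[a,b]$, where $0<a<b$ and $\alpha\geq0$. Add a third region \eqref{eq:tullock} with $\varepsilon_3=1$, $\beta^m_3=g(N+2)^2$ and $\beta^c_3=gN-r$, where $g>\max\{\alpha/a,r/N\}$. For $z\in[a,b]$, let
\[
x^1=(z,\,a+b-z,\,2),\qquad x^i=(0,0,1)\quad(i\geq2).
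\]
The fleets do not depend on $z$. Company~1 has supergradient $r$ in all three regions. Every other company has marginal profit $r+g$ in the third region, and \eqref{eq:slope} is at most $r+\alpha/a$ in the first two. All these profiles are thus equilibria.
\end{proof}

\subsection{General characterization}
From now on we use the following assumption, which always holds for fixed fleets.

\begin{assumption}\label{as:fleet}
For each $i$, $\underline X_i>0$ and $K_i$ is strictly convex on $[\underline X_i,\overline X_i]$.
\end{assumption}

The maximizer $Q_i(p)$ of $pY-K_i(Y)$ over $[\underline X_i,\overline X_i]$ is then unique and positive, and it is continuous and non-decreasing in $p$. Let $S_1(p)\geq\dots\geq S_N(p)$ be the values $Q_1(p),\dots,Q_N(p)$ in sorted order. Each $S_k$ is again positive, continuous and non-decreasing. For fixed fleets, $S_k$ is the $k$-th largest fleet size.

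Fix an integer $T\geq\sum_i\overline X_i$. Loads above $T$ are infeasible, so we may redefine the curves there by $R_j'(t)=R_j'(T)-(t-T)$. As in~\cite{MNG24,BL,SGM}, we add up the marginal profits of the companies present in a region. If there are $k$ of them, the sum is
\begin{equation}
\varphi_{j,k}(t)=(k-1)P_j(t)+R_j'(t)=kP_j(t)-t|P_j'(t)|.
\end{equation}
This function decreases continuously and strictly from $\varphi_{j,k}(0)=kR_j'(0)$ to $-\infty$. Let $\tau_{j,k}(\sigma)$ be the least $t\geq0$ with $\varphi_{j,k}(t)\leq\sigma$. It is continuous and non-increasing in $\sigma$, and strictly decreasing where it is positive.

Our only unknown will be the sum $\sigma$ of all multipliers. We recover the multipliers from their sum one at a time, starting with the largest. Given $\sigma\in\R$, put $\sigma_N=\sigma$ and $\mathbf t^{(N+1)}=0$. For $k=N,\dots,1$, compute
\begin{equation}\label{eq:rec1}
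t^{(k)}_j=\max\{t^{(k+1)}_j,\tau_{j,k}(\sigma_k)\},\qquad j\in\mc J,
\end{equation}
and, if $k\geq2$,
\begin{align}
\lambda^k&=\min\{p\geq\sigma_k/k\mid G(\mathbf t^{(k)},p)\leq S_k(p)\},\label{eq:rec2}\\
\sigma_{k-1}&=\sigma_k-\lambda^k.\label{eq:rec3}
\end{align}
The minimum exists because $G$ vanishes for large $p$. Finally, set $\lambda^1=\sigma_1$, so that $\sigma_k=\lambda^1+\dots+\lambda^k$. We denote the outputs by $\lambda(\sigma)$ and $\mathbf t(\sigma)=\mathbf t^{(1)}$, and define
\begin{equation}\label{eq:f}
f(\sigma)=\sum_{j\in\mc J}t_j(\sigma)-\sum_{k=1}^NS_k(\lambda^k(\sigma)).
\end{equation}

Call a consistent pair \emph{balanced} if $\lambda^1\leq\dots\leq\lambda^N$ and, for all $k\geq2$,
\begin{equation}\label{eq:bal}
X_k\leq S_k(\lambda^k),\quad\text{with equality if }\lambda^k>\lambda^1 .
\end{equation}

\begin{lemma}\label{lm:sweep}
For every $\sigma$, the allocation $x^k_j=\xi_j(t_j(\sigma),\lambda^k(\sigma))$ has loads $\mathbf t(\sigma)$, and $(x,\lambda(\sigma))$ is balanced.
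\end{lemma}
\begin{proof}
Let $k\geq2$, and suppose that $t^{(k-1)}_j>t^{(k)}_j$. Then $\varphi_{j,k-1}(t^{(k)}_j)>\sigma_{k-1}$, whereas $\varphi_{j,k}(t^{(k)}_j)\leq\sigma_k$. Subtracting gives $P_j(t^{(k)}_j)<\lambda^k$. For $p\geq\lambda^k$, this region therefore contributes nothing to $G$, either before or after the update. Hence
\begin{equation}\label{eq:frozen}
G(\mathbf t^{(k-1)},p)=G(\mathbf t^{(k)},p)\quad\text{for all }p\geq\lambda^k .
\end{equation}
Next, $\lambda^k\geq\sigma_k/k$ implies $\lambda^k\geq\sigma_{k-1}/(k-1)$. For $k=2$, this says $\lambda^2\geq\lambda^1$. For $k\geq3$, \eqref{eq:frozen} also gives $G(\mathbf t^{(k-1)},\lambda^k)\leq S_k(\lambda^k)\leq S_{k-1}(\lambda^k)$, so $\lambda^{k-1}\leq\lambda^k$ by minimality. The multipliers are thus sorted, and repeated use of \eqref{eq:frozen} yields
\[
X_k=G(\mathbf t^{(k)},\lambda^k)\leq S_k(\lambda^k),\qquad k\geq2 .
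\]
If $\lambda^k>\lambda^1$, then $\lambda^k>\sigma_k/k$, and minimality forces equality. This proves \eqref{eq:bal}.

It remains to check the loads and \eqref{eq:cons}. We have $t_j=\max_k\tau_{j,k}(\sigma_k)$. If $t_j=0$, then all $x^k_j$ vanish and $R_j'(0)\leq\sigma_1\leq\lambda^k$ for all $k$. If $t_j>0$, then $\max_k(\varphi_{j,k}(t_j)-\sigma_k)=0$. As the multipliers are sorted, this means that
\begin{align*}
0<t_j|P_j'(t_j)|&=\max_k\sum_{l\leq k}(P_j(t_j)-\lambda^l)\\
&=\sum_{l=1}^N(P_j(t_j)-\lambda^l)^+ .
\end{align*}
Hence $\sum_lx^l_j=t_j$. Moreover, $M_j(t_j,x^k_j)=\min\{P_j(t_j),\lambda^k\}$, which gives \eqref{eq:cons}.
\end{proof}

\begin{lemma}\label{lm:chain}
If $(x,\lambda)$ and $(\tilde x,\tilde\lambda)$ are balanced and $\sum_k\lambda^k\leq\sum_k\tilde\lambda^k$, then $\lambda\leq\tilde\lambda$ and $\mathbf t\geq\tilde{\mathbf t}$ componentwise.
\end{lemma}
\begin{proof}
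We first show that any two balanced pairs have comparable multipliers. By symmetry, assume $\tilde\lambda^1\geq\lambda^1$, and let $A=\{k\mid\tilde\lambda^k<\lambda^k\}$, so that $1\notin A$. For $k\in A$ we have $\lambda^k>\tilde\lambda^k\geq\lambda^1$, and \eqref{eq:bal} gives
\[
X_k=S_k(\lambda^k)\geq S_k(\tilde\lambda^k)\geq\tilde X_k,\qquad X_k>0 .
\]
This contradicts Lemma~\ref{lm:comp}(b) unless $A=\emptyset$. The multipliers are therefore comparable, and their sums determine the order. The order of the loads follows from Lemma~\ref{lm:comp}(a).
\end{proof}

\begin{theorem}\label{th:scalar}
Let the curves be regular and let Assumption~\ref{as:fleet} hold. Then each $\lambda^k(\sigma)$ is non-decreasing and $1$-Lipschitz. The function $f$ in \eqref{eq:f} is continuous and non-increasing on $\R$, and it has exactly one zero $\sigma^*$. The NE of $\mc G$, whether interior or on the boundary, is
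\begin{equation}\label{eq:NE}
\overline x^i_j=\xi_j(t_j(\sigma^*),\overline\lambda^i),
\end{equation}
where $\overline\lambda^i$ is the unique solution $p$ of $G(\mathbf t(\sigma^*),p)=Q_i(p)$. For fixed fleets indexed from largest to smallest, $\overline\lambda^i=\lambda^i(\sigma^*)$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lm:sweep} and~\ref{lm:chain}, $\lambda(\sigma)$ is non-decreasing and $\mathbf t(\sigma)$ is non-increasing. The multipliers sum to $\sigma$, so each of them, and each partial sum $\sigma_k$, is $1$-Lipschitz. Thus $f$ is continuous and non-increasing.

If $\mathbf t(\tilde\sigma)=0$, then $f(\tilde\sigma)<0$. Otherwise, the balanced pair at $\tilde\sigma$ has $\tilde X_N>0$. Indeed, either \eqref{eq:bal} holds with equality for $k=N$, or all multipliers, and hence all fleets, are equal. In a region $j$ with $\tilde x^N_j>0$ all $N$ companies are present, so $t_j(\tilde\sigma)=\tau_{j,N}(\tilde\sigma)>0$. For $\sigma<\tilde\sigma$ we get
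\begin{equation}\label{eq:strict}
f(\sigma)-f(\tilde\sigma)\geq\tau_{j,N}(\sigma)-\tau_{j,N}(\tilde\sigma)>0 .
\end{equation}
Hence $f$ has at most one zero.

Now take the NE $\overline x$, with loads $\overline{\mathbf t}$ and multipliers $\overline\lambda$ from Lemma~\ref{lm:kkt}. Then $G(\overline{\mathbf t},\overline\lambda^i)=Q_i(\overline\lambda^i)$. This equation determines $\overline\lambda^i$, because $Q_i$ is positive and non-decreasing. Index the companies so that $\overline\lambda$ is sorted. This does not affect the functions $S_k$, and for fixed fleets it is the order from largest to smallest. For $i\leq k$,
\[
Q_i(\overline\lambda^k)\geq Q_i(\overline\lambda^i)=G(\overline{\mathbf t},\overline\lambda^i)\geq G(\overline{\mathbf t},\overline\lambda^k),
\]
and for $i\geq k$ both inequalities are reversed. Therefore $S_k(\overline\lambda^k)=G(\overline{\mathbf t},\overline\lambda^k)$ for all $k$, and $(\overline x,\overline\lambda)$ is balanced. Put $\sigma^*=\sum_k\overline\lambda^k$. Lemma~\ref{lm:chain}, applied in both directions, gives $\lambda(\sigma^*)=\overline\lambda$ and $\mathbf t(\sigma^*)=\overline{\mathbf t}$. Hence $f(\sigma^*)=0$, and \eqref{eq:NE} follows from \eqref{eq:resp}.
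\end{proof}

\begin{remark}
For the curves \eqref{eq:tullock}, let $\Delta=\sigma+k\beta^c_j$ and $h=(k-1)\beta^m_j$. If $\sigma\geq\varphi_{j,k}(T)$, then
\[
\tau_{j,k}(\sigma)=\Biggl(\frac{h+\sqrt{h^2+4\beta^m_j\varepsilon_j\Delta}}{2\Delta}-\varepsilon_j\Biggr)^{+}.
\]
For smaller $\sigma$, it is also the root of a quadratic equation. With fixed fleets, \eqref{eq:rec2} is piecewise linear and is solved by sorting $m$ breakpoints. Once the fleets are sorted, an evaluation of $f$ thus takes $O(Nm\log(m+1))$ arithmetic operations and square roots. At an interior NE, only the step $k=N$ changes the loads, and $f(\sigma^*)=0$ becomes the scalar equation of~\cite{MNG24,SGM}.
\end{remark}

\subsection{Finite-precision computation}
Theorem~\ref{th:scalar} lets us locate the NE by bisection. We now show that rounding errors in the recursion can be controlled with polynomially many bits.

\begin{theorem}\label{th:time}
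In the setting of Theorem~\ref{th:scalar}, let an integer $B\geq\max\{2,T\}$ be given such that, for all $i$ and $j$:
\begin{itemize}
\item $|R_j'(0)|\leq B$, and the difference quotients of $R_j'$ on $[0,T]$ lie in $[-B,-1/B]$;
\item $\underline X_i\geq1/B$, and $K_i$ is $(1/B)$-strongly convex on $[\underline X_i,\overline X_i]$.
\end{itemize}
Suppose that $R_j$, $R_j'$ and $Q_i$ can be evaluated at rational points in time polynomial in the length of the point and the number of requested bits. Then, for $\delta\in(0,1)$, all entries of the NE can be computed within $\delta$ in time polynomial in $N$, $m$ and $\log(B/\delta)$.
\end{theorem}
\begin{proof}
Below, $C\geq2$ stands for quantities bounded by a fixed polynomial in $N$, $m$ and $B$. We use inexact bisection as follows. Suppose that $H$ is positive to the left of $z^*$, negative to its right, and $|H(z)|\geq\min\{1,|z-z^*|\}/C$. Evaluate $H$ within $\eta/(4C)$, where $\eta<1$, and stop if the computed value is within $\eta/(2C)$ of zero. If we stop, the current point is within $\eta$ of $z^*$. Otherwise the computed sign is correct, and we halve the interval.

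\emph{Regional quantities.} The bounds on the difference quotients extend to $[0,\infty)$. Since $P_j(t)=\int_0^1R_j'(ut)\,du$, we have $1/(2B)\leq|P_j'|\leq B/2$. The slopes of $\varphi_{j,k}$ lie in $[-NB,-1/B]$, so $\tau_{j,k}$ is $B$-Lipschitz and can be found by bisection. The functions $Q_i$ and $S_k$ are $B$-Lipschitz by strong convexity.

If $t\geq\tau_{j,k}(\sigma_k)$ and $p\geq\sigma_k/k$, then $\xi_j(t,p)\leq t/k$. In the recursion we may therefore replace $\xi_j$ by $\hat\xi_j=\min\{\xi_j,t\}$. Let $D_j=P_j-R_j'=t|P_j'|$. This function is $B$-Lipschitz and at least $t/(2B)$, and for $t>0$,
\[
\hat\xi_j(t,p)=t\min\{1,(P_j(t)-p)^+/D_j(t)\}.
\]
Differentiating almost everywhere, and using continuity at $t=0$, shows that $\hat\xi_j$ is $(2+2B^2)$-Lipschitz in $t$ and $2B$-Lipschitz in $p$. To evaluate it within $\eta$, we return zero if $t\leq\eta$, and otherwise use $D_j(t)\geq\eta/(2B)$.

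\emph{One step.} Regard \eqref{eq:rec2} as a function of arbitrary inputs $\sigma_k,\dots,\sigma_N$, with $t^{(k)}_j=\max_{l\geq k}\tau_{j,l}(\sigma_l)$. Put $H(p)=G(\mathbf t^{(k)},p)-S_k(p)$. The slope of $G$ is at most $-2/B$ where $G>0$, and $S_k\geq1/B$. Hence
\begin{align*}
H(p)&\geq2(\lambda^k-p)/B&&\text{for }\sigma_k/k\leq p<\lambda^k,\\
H(p)&\leq-\min\{1,p-\lambda^k\}/B&&\text{for }p\geq\lambda^k .
\end{align*}
So $\lambda^k$ can be found by bisection on $[\sigma_k/k,\max\{\sigma_k/k,B\}]$. Now change each input by at most $e$, and suppose that the new output satisfies $\tilde\lambda^k>\lambda^k+e$. The point $p=\lambda^k+e$ is admissible for both inputs, and the loads differ by at most $Be$. Therefore
\[
2(\tilde\lambda^k-p)/B\leq\tilde H(p)\leq H(p)+Ce\leq Ce .
\]
By symmetry, the step is $C$-Lipschitz in the maximum norm.

\emph{The whole recursion.} We have $|\sigma_{k-1}|\leq|\sigma_k|+B$, so all loads and multipliers are bounded by $C$ when $|\sigma|\leq C$. An error of $\eta$ in each step causes a total error of at most $C^N\eta$. Thus $O(N\log C)$ additional bits suffice to evaluate $\lambda(\sigma)$, $\mathbf t(\sigma)$ and $f(\sigma)$ to any requested precision in polynomial time.

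Every equilibrium multiplier lies in some interval $[R_j'(T),R_j'(0)]$, so $|\sigma^*|\leq N(B+B^2)$. If $\mathbf t(\sigma)=0$, then $f(\sigma)\leq-1/B$. Otherwise, \eqref{eq:strict} gives $|f(\sigma)|\geq|\sigma-\sigma^*|/(NB)$. Hence bisection also finds $\sigma^*$ in polynomial time. Finally, at $\sigma^*$,
\[
\overline\lambda^i=\min\{p\geq\sigma_1\mid G(\mathbf t^{(1)},p)\leq Q_i(p)\}.
\]
This is one more step of the type analyzed above, with $k=1$ and $Q_i$ in place of $S_k$. The Lipschitz bounds then give $\overline x^i_j=\hat\xi_j(t_j(\sigma^*),\overline\lambda^i)$ within $\delta$.
\end{proof}

\section{Numerical Example}\label{sec:example}
We illustrate the recursion on an instance that can be checked by hand. Three companies have fixed fleets of $1100$, $400$ and $200$ vehicles. There are four regions of the form \eqref{eq:tullock}, with $\varepsilon_j=200$,
\[
\beta^m=(28800,\,6400,\,1800,\,800),\quad\beta^c=(12,\,1,\,2,\,4).
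\]
Table~\ref{tab:run} shows the steps \eqref{eq:rec1}--\eqref{eq:rec3} for $\sigma=16$.

\begin{table}[h]
\centering
\caption{The recursion at $\sigma=16$ (integer entries are exact)}\label{tab:run}
\begin{tabular}{c|c|cccc|c}
$k$&$\sigma_k$&$t^{(k)}_1$&$t^{(k)}_2$&$t^{(k)}_3$&$t^{(k)}_4$&$\lambda^k$\\\hline
3&16&1000&562.1&33.7&0&8\\
2&8&1000&600&63.7&0&6\\
1&2&1000&600&100&0&2
\end{tabular}
\end{table}

The final loads add up to $1700$, the total fleet, so $\sigma^*=16$. The profits per vehicle are $(12,7,4,0)$, and $1/|P_j'(t_j)|$ equals $50$, $100$ and $50$ in the three served regions. By \eqref{eq:NE},
\begin{gather*}
\overline x^1=(500,500,100,0),\qquad\overline x^2=(300,100,0,0),\\
\overline x^3=(200,0,0,0).
\end{gather*}
The four regions are served by three, two, one and no companies, respectively. The recursion finds this pattern without being given any support. The equation for interior equilibria would use only the first row of the table, whose loads add up to about $1596$.

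\section{Conclusions}\label{sec:conclusion}
We have shown that the ride-hailing Blotto game has a unique NE for any number of companies with convex fleet costs, whenever the common regional profit curves are differentiable and strictly concave. No larger class of continuous curves has this property. Under Assumption~\ref{as:fleet}, one monotone scalar equation determines the NE wherever it lies, and under the conditions of Theorem~\ref{th:time} it can be solved in polynomial time.

The proofs use the fact that the companies are ranked in the same order in every region. They therefore do not cover regional charging prices or service areas that differ between companies. Rebalancing costs, and fleet sizes that are announced before the vehicles are allocated, are also left for future work.

\end{document}
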